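# The optimal drift rate of the block Gibbs sampler for linear mixed models with Student-t random effects

Claude

*Autonomous unpublished manuscript*

## Abstract

The three-block Gibbs sampler for a linear mixed model with Student-$t$ random effects is known to satisfy a drift condition $PV\le\rho V+L$, even when the random-effects design is rank deficient. We ask how small $\rho$ can be made by choosing $V$. Let the design have $q$ columns and rank $r<q$, let $g$ be the smallest number of linearly dependent columns, let $d$ be the degrees of freedom, and let $a_u$ be the prior shape of the random-effects precision. Under an explicit condition on the number of observations, the answer for $d\ge3$ is
$$\max\{A(1,\,g(d+1)),\ A(q-r,\,2a_u+q)\},\qquad A(k,n)=\frac{\Gamma(\frac{k+n}4)^2}{\Gamma(\frac k2)\Gamma(\frac n2)},$$
for every design and every response. For common crossed and nested designs the formula holds for all $d>0$, but for each $d<1$ there is a design for which it fails. The same number is the infimum of the essential spectral radii of the sampler on weighted supremum spaces, and it is always a lower bound on the $L^2$ convergence rate. The main step is a moment inequality derived from the Brascamp–Lieb inequality.

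## 1 Introduction

Student-$t$ random effects are a standard way to protect a mixed model against atypical subjects. The posterior is usually explored with a Gibbs sampler that attaches a latent weight to each random effect. Its convergence is proved through a drift condition $PV\le\rho V+L$, in which $\rho$ measures how quickly the chain returns from the tails. The value obtained in such a proof depends on the chosen function $V$. The infimum over all $V$ belongs to the sampler itself, and it is the subject of this paper.

Drift conditions for normal random effects were developed by Román and Hobert (2012, 2015) and Abrahamsen and Hobert (2017). A second line of work decides whether the Markov operator of a scale-mixture sampler is trace class (Zhang and Khare, 2018; Awadelkarim et al., 2026; Hamura, 2026). A negative answer does not measure how far the operator is from being compact. That measure is the essential spectral radius, which Wu (2004) and Guibourg et al. (2011) relate to the best drift constant. Their theory is general, but it leaves the constant to be computed for each chain.

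The closest work is that of de la Cruz and Humeniy (2026a), extended to several variance components and to heavy-tailed errors in de la Cruz and Humeniy (2026b,c). They prove geometric ergodicity for every design $Z$, under conditions on the prior shapes. Their drift constant involves the entries of the projection onto the null space of $Z$. They observe that these entries change when the columns of $Z$ are rescaled, although the sampler is equivariant under rescaling. This suggests that the optimal constant depends on some scale-free feature of the design. We identify that feature as the *spark* $g$ (Donoho and Elad, 2003). We know of no earlier computation of the optimal constant for a mixed-model sampler with a general design.

The paper has three main results.

1. An explicit lower bound $\rho_0$ on every drift constant, valid for all rank-deficient designs, all $d>0$ and all hyperparameters (Theorem 1). It also bounds the $L^2$ convergence rate from below (Corollary 1).
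2. A matching upper bound, for every design when $d\ge3$ and for many designs when $d<3$ (Theorem 2).
3. For every $d<1$, a design whose optimal constant exceeds $\rho_0$ (Theorem 3).

The upper bound needs enough observations for the error variance to return quickly. For general designs with $1\le d<3$, we do not decide whether the formula holds.

Section 2 describes the sampler, Section 3 states the results and Section 4 proves them. Section 5 evaluates the formula in examples, and Section 6 lists open cases. Appendix A states the external results that we use.

## 2 Model and block Gibbs sampler

### 2.1 The model

Let $X$ and $Z$ be known matrices of sizes $N\times p$ and $N\times q$. We take the model of de la Cruz and Humeniy (2026a) with Student-$t$ mixing:
$$
y\mid\beta,u,\lambda_e\sim\mathrm N_N(X\beta+Zu,\lambda_e^{-1}I),\qquad u_i\mid\lambda_u,\eta\overset{\rm ind}\sim\mathrm N(0,(\lambda_u\eta_i)^{-1}).
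$$
The priors $\eta_i\sim\mathrm{Gamma}(d/2,d/2)$, $\beta\sim\mathrm N_p(\mu_\beta,\Sigma_\beta)$, $\lambda_e\sim\mathrm{Gamma}(a_e,b_e)$ and $\lambda_u\sim\mathrm{Gamma}(a_u,b_u)$ are independent and proper, and $\Sigma_\beta$ is positive definite. We assume throughout that $r=\operatorname{rank}(Z)$ satisfies $1\le r<q$, and we write
$$
\mathcal N=\{v:Zv=0\},\quad k_0=q-r,\quad m=d+1,\quad n_e=2a_e+N,\quad n_u=2a_u+q.
$$

### 2.2 The sampler

The state is $x=(\eta,\beta,u)\in\mathsf X=(0,\infty)^q\times\mathbb R^{p+q}$. Put
$$
U_e^2=2b_e+\|y-X\beta-Zu\|^2,\qquad U_u^2=2b_u+\sum_i\eta_iu_i^2 .
$$
Let $\chi_n$ denote the square root of a chi-square variable with $n$ degrees of freedom. An iteration $x\mapsto x'$ uses independent variables $\chi_{n_e}$, $\chi_{n_u}$ and $G_1,\dots,G_q\sim\chi^2_m$.

1. Set $\sigma_e=\lambda_e^{-1/2}=U_e/\chi_{n_e}$ and $\sigma_u=\lambda_u^{-1/2}=U_u/\chi_{n_u}$.
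2. Set $\eta_i'=G_i/(d+\lambda_uu_i^2)$.
3. Draw $(\beta',u')$ from its normal full conditional given $(\lambda_e,\lambda_u,\eta')$.

In the third step the prior precision of $u_i'$ is
$$
\tau_i=\lambda_u\eta_i'=G_i/\tilde u_i^2,\qquad \tilde u_i=(u_i^2+d\sigma_u^2)^{1/2}.\tag{1}
$$
We write $P$ for the transition kernel on $\mathsf X$ and $\pi$ for the posterior law of $x$.

## 3 Main results

### 3.1 Quantities associated with the chain and the design

A *drift function* is a measurable $V:\mathsf X\to[1,\infty)$ that is bounded on compact sets and has relatively compact sublevel sets. The optimal drift rate and the excursion rate are
$$
\rho_{\rm dr}=\inf\{\rho>0: PV\le\rho V+L\text{ for some drift function }V\text{ and some }L<\infty\},
$$
$$
\rho_{\rm ex}=\inf_{K\text{ compact}}\ \limsup_{T\to\infty}\ \Pr{}_\pi(x_0,\dots,x_T\notin K)^{1/T}.
$$

For $0<k<n$ and independent $\chi_k,\chi_n$, let
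$$
R_s(k,n)=\mathrm E(\chi_k/\chi_n)^s=\frac{\Gamma(\frac{k+s}2)\Gamma(\frac{n-s}2)}{\Gamma(\frac k2)\Gamma(\frac n2)},\qquad 0\le s<n.
$$
This is non-increasing in $n$. As a function of $s$, it is below one on $(0,n-k)$ and attains its minimum at $s=(n-k)/2$. The minimum is
$$
A(k,n)=\frac{\Gamma(\frac{k+n}4)^2}{\Gamma(\frac k2)\Gamma(\frac n2)},
$$
the squared Hellinger affinity of $\chi_k^2$ and $\chi^2_n$. Euler's product gives $A(k,k+2s)=\prod_{j\ge0}\{1-s^2/(2j+k+s)^2\}$, which increases in $k$ and decreases to zero in $s$. Together with the duplication formula, it also gives
$$
A(1,1+2s)=2^{1/2-s}\omega(s),\qquad\omega(s)=\prod_{j\ge0}\Big\{1-\frac1{(4j+2s+2)^2}\Big\}.\tag{2}
$$

The spark $g$ is the smallest number of non-zero entries of a non-zero vector in $\mathcal N$. Let $\Pi_Z$ be the orthogonal projection onto $\mathcal N$. Divide the non-zero rows of $\Pi_Z$ into classes of mutually proportional rows, and let $h$ be the size of the smallest class. The support of a null vector is a union of classes, so $1\le h\le g$. Neither number changes when the columns of $Z$ are rescaled.

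### 3.2 The optimal drift rate

Define
$$
\rho_0=\max\{A(1,gm),\ A(k_0,n_u)\}.
$$

**Theorem 1.** *For all $d>0$, all data and all hyperparameters, $\rho_0\le\rho_{\rm ex}\le\rho_{\rm dr}$.*

**Theorem 2.** *Suppose that*

- **(D)** *$h(d+1)\ge4$ or $h=g$;*
- **(E)** *$n_e-r\ge n_u-k_0$ and $A(r,n_e)\le\rho_0$.*

*Then $\rho_{\rm dr}=\rho_{\rm ex}=\rho_0$.*

Condition (D) holds for every design when $d\ge3$. Condition (E) holds once $N$ is large enough in terms of $q$ and $a_u$.

The two terms of $\rho_0$ correspond to two kinds of long excursion. In the first, $u$ stays far out along a sparsest null vector. In the second, the scale $\sigma_u$ stays large. Theorem 2 says that excursions along several null directions at once are never more likely on the exponential scale. For tails heavier than Cauchy this is false.

**Theorem 3.** *For every $d<1$ there is a design $Z$ such that $\rho_{\rm ex}>\rho_0$ whenever $a_u$ and $a_e$ are sufficiently large. In particular, the conclusion of Theorem 2 can fail under (E) alone.*

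Let $\mathcal B_V$ be the space of measurable functions with finite norm $\sup|f|/V$. The essential spectral radius of $P$ on a Banach space is $r_{\rm ess}=\lim_j(\inf_{\mathcal K}\|P^j-\mathcal K\|)^{1/j}$, where $\mathcal K$ ranges over the compact operators.

**Corollary 1.** *(i) On $L^2(\pi)$, $r_{\rm ess}\ge\rho_0$ and $\|P^j-\pi\|\ge\rho_0^j$ for all $j\ge1$. In particular, no power of $P$ is compact.*

*(ii) Under (D) and (E), $\inf_Vr_{\rm ess}(P;\mathcal B_V)=\rho_0$, where $V$ ranges over the drift functions for which $PV/V$ is bounded.*

### 3.3 Verifying the conditions

Condition (D) often holds for $d<3$ as well.

If $\mathcal N$ is spanned by vectors with disjoint supports, then $h=g$ and every $d>0$ is allowed. This covers two crossed factors in a connected layout, where $g$ is the total number of levels. It also covers two nested factors, where $g$ is one plus the smallest number of subgroups in a group.

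For three or more fully crossed factors with $q_1\le q_2\le\cdots$ levels, the null vectors are constant within each factor, and the constants sum to zero. Hence $h=q_1$ and $g=q_1+q_2$. Condition (D) holds for all $d>0$ if $q_1\ge4$, and for all $d\ge1$ if $q_1\ge2$.

**Remark 1.** The drift constant in Theorem 1 of de la Cruz and Humeniy (2026a) is at least
$$R_{2c}(1,m)\max_j\sum_i|(\Pi_Z)_{ij}|^{2c},$$
where $2c\le2$ is the power of $|u_i|$ in their drift function. Our drift function grows like $\|u\|^s$ with $s$ up to $(gm-1)/2$. Such high moments are finite because a large move along $\mathcal N$ requires $g$ weights to be small simultaneously.

## 4 Proofs

The letter $C$ denotes a finite constant that does not depend on the state and may change from line to line. Results (A1)–(A5) are stated in Appendix A.

### 4.1 Reduction to the null space

For $\sigma\in[0,\infty)^q$, let $\zeta\sim\mathrm N(0,\operatorname{diag}(\sigma_i^2))$ and $\Sigma(\sigma)=\operatorname{Var}(\zeta\mid Z\zeta)$. Then
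$$
a^T\Sigma(\sigma)a=\min_b\sum_i\sigma_i^2(a-Z^Tb)_i^2,\qquad\text{so that}\quad\Sigma(\sigma)_{ii}\le\sigma_i^2.\tag{3}
$$
If $\sigma$ has support $S$, then $\mathrm N(0,\Sigma(\sigma))$ has density proportional to $\exp(-\frac12\sum_{i\in S}v_i^2/\sigma_i^2)$ on $\mathcal N_S=\{v\in\mathcal N:\operatorname{supp}v\subseteq S\}$.

Define a kernel $Q$ on $\mathbb R^q$ by
$$
Qf(u)=\mathrm Ef(v),\qquad v\mid G\sim\mathrm N\big(0,\Sigma(|u|/\sqrt G)\big),
$$
with operations taken coordinatewise. This kernel commutes with dilations, and it describes the sampler far from the origin.

**Lemma 1.** *The map $\Sigma$ is continuous on $[0,\infty)^q$. For $0<s<gm$, the draw $v$ above satisfies $\mathrm E\|v\|^s\le C\|u\|^s$.*

*Proof.* For strictly positive $\sigma$, (A1) bounds the norm of the optimal residual $a-Z^Tb$ in (3) by $C\|a\|$. Hence $\{a^T\Sigma(\sigma)a\}^{1/2}$ is Lipschitz on the open orthant. Exchanging two infima shows that its value at a boundary point is the limit of its values at $\sigma+\epsilon1_q$ as $\epsilon\downarrow0$. This proves continuity.

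No non-zero null vector is supported on $g-1$ coordinates. Thus $\|v\|^2\le C\sum_{i\notin I}v_i^2$ for all $v\in\mathcal N$ and all sets $I$ of size $g-1$. Take $I$ to index the $g-1$ smallest $G_i$, and let $G_{(g)}$ be the next smallest. Then $\|v\|^2\le C\sum_iG_iv_i^2/G_{(g)}$. Given $G$, the sum is stochastically at most $\|u\|^2\chi_q^2$. Finally, $\Pr(G_{(g)}\le\epsilon)\le C\epsilon^{gm/2}$. ∎

Consider now one step of the sampler, and let $\mathcal F$ be generated by $(x,\sigma_e,\sigma_u,G)$. Write $u'=v+e$, where $v$ is the projection of $u'$ onto $\mathcal N$ for the inner product $\langle a,b\rangle_\tau=\sum_i\tau_ia_ib_i$.

**Lemma 2.** *Given $\mathcal F$, the vector $v$ is $\mathrm N(0,\Sigma(\tilde u/\sqrt G))$ and is independent of $(\beta',e)$. In particular, $\chi_{k_0}:=\|v\|_\tau$ has the indicated law. There are variables $\chi_r$ and $Y$, conditionally independent of $v$, such that $\|\beta'\|\le Y$ and*
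$$
\|e\|+\|Zu'\|\le(1+\sigma_e)Y,\qquad U_e'\le\sigma_e\chi_r+Y,\tag{4}
$$
$$
\sigma_u\chi_{k_0}\le U_u'\le\sigma_u\chi_{k_0}+(1+\sigma_e)(1+\|G\|)Y.\tag{5}
$$
*The variable $\chi_r$ is independent of $\mathcal F$. Each conditional moment of $Y$ is bounded by a constant that does not depend on $\mathcal F$, $a_e$ or $a_u$.*

*Proof.* The likelihood does not involve $v$, and $\|u'\|_\tau^2=\|v\|_\tau^2+\|e\|_\tau^2$. This gives the first statement and the lower bound in (5).

The conditional mean of $\beta'$ is bounded uniformly in the precisions and weights, by Lemma 4 of de la Cruz and Humeniy (2026a). Its conditional covariance is at most $\Sigma_\beta$. Given $\mathcal F$ and $\beta'$,
$$
Zu'=H(y-X\beta')+\sigma_eH^{1/2}\xi,\qquad H=\lambda_eZ\{\lambda_eZ^TZ+\operatorname{diag}(\tau)\}^{-1}Z^T,
$$
where $\xi$ is standard normal on the column space of $Z$ and $0\preceq H\preceq I$. By (A1), $\|e\|\le C\operatorname{dist}(u',\mathcal N)\le C\|Zu'\|$. Since $\eta_i'\le G_i/d$, the remaining bounds hold with $\chi_r=\|\xi\|$ and $Y=C(1+\|\beta'\|+\chi_r)$. ∎

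### 4.2 A moment inequality

The next lemma bounds the contribution of a subspace of dimension at least two by that of a line. As in Ball (1989), we use the Brascamp–Lieb inequality to reduce an integral over a subspace to one-dimensional integrals. The additional difficulty here is a random determinant in the density.

**Lemma 3.** *Let $F\subset\mathbb R^n$ be a subspace of dimension $k$ that contains $1_n$, where $2\le k<n$. Let $G_i\sim\chi^2_{m_i}$ be independent with $m_i\ge4$, and put $M=\sum_im_i$. Given $G$, let $t$ have density proportional to $\exp(-\frac12\sum_iG_it_i^2)$ on $F$. Then $\bar t=\prod_i|t_i|^{m_i/M}$ satisfies*
$$
\mathrm E\,\bar t^{\,s}\le A(1,1+2s)\qquad\text{for }0<2s\le M-4k+3.
$$

*Proof.* By (2), $\omega$ is increasing and log-concave, with $\omega(0)=2^{-1/2}$. Also
$$-\log\omega(s)\le\sum_{j\ge0}\frac1{(4j+2s)(4j+2s+4)}=\frac1{8s}.$$
Hence
$$
A(1,1+2s)\ge2^{-s}\max\{1,\ \sqrt2\,e^{-1/(8s)}\}.\tag{6}
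$$
The function $\log A(1,1+2s)$ is concave, the function $\log\mathrm E\bar t^{\,s}$ is convex, and both vanish at zero. It therefore suffices to treat $2s=M-4k+3$. Put
$$\delta=(4k-3)/M,\qquad\gamma=s/M=(1-\delta)/2.$$

*Case 1: $\gamma\le1/4$.* By (6) and Jensen's inequality, it is enough to prove $\mathrm E\bar t^{M/4}\le2^{-M/4}$. We first show that, for $\alpha\ge1$,
$$
\mathrm E\chi_1^\alpha\le(2\alpha/\pi)^{\alpha/2},\qquad\mathrm E\chi_{4\alpha}^{-\alpha}\le\{\pi/(8\alpha)\}^{\alpha/2}.\tag{7}
$$
Both are equalities at $\alpha=1$. The function $\log\mathrm E\chi_1^\alpha-\frac\alpha2\log\alpha$ vanishes at zero. It is concave, because the trigamma function satisfies $\psi'(z+\frac12)<1/z$. Its ratio to $\alpha$ thus decreases, which gives the first bound. With $\mu$ as in (A4),
$$
\frac1\alpha\log\big(\alpha^{\alpha/2}\,\mathrm E\chi_{4\alpha}^{-\alpha}\big)=\text{const}+\frac1{2\alpha}\log\frac43-\int_{3/2}^2\mu'(\alpha z)\,dz .
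$$
This decreases because $\mu$ is convex, which gives the second bound.

Put $\alpha_i=m_i/4\ge1$. Given $G$, the vector with entries $z_i=G_i^{1/2}t_i$ is standard normal on a subspace. Let $\ell_i$ be the diagonal entries of the orthogonal projection onto that subspace. By (A2) and (7),
$$
\mathrm E\Big[\prod_i|z_i|^{\alpha_i}\Bigm|G\Big]\le\prod_i\big\{\mathrm E(\ell_i^{1/2}\chi_1)^{\alpha_i/\ell_i}\big\}^{\ell_i}\le\prod_i(2\alpha_i/\pi)^{\alpha_i/2}.
$$
Multiply by $\prod_iG_i^{-\alpha_i/2}$ and use the second bound in (7). The result is $\mathrm E\bar t^{M/4}\le\prod_i2^{-\alpha_i}=2^{-M/4}$.

*Case 2: $\gamma>1/4$, that is, $0<\delta<1/2$.*

*Step 1: the marginal density.* Now put $z_i=m_i^{1/2}t_i$ and $a_i=(1+t_i^2)^{-1}$. The vector $z$ lies in a fixed subspace. Let the columns of $O$ be an orthonormal basis of it, and let $\ell_i=(OO^T)_{ii}\in(0,1]$, so that $\sum_i\ell_i=k$.

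We have $\mathrm E[\phi(G_i)e^{-G_it_i^2/2}]=a_i^{m_i/2}\mathrm E\phi(a_iG_i)$ for $\phi\ge0$. Thus the density of $z$ is
$$
(2\pi)^{-k/2}\prod_ia_i^{m_i/2}\ \mathrm E\big[\det\{O^T\operatorname{diag}(a_iG_i/m_i)O\}^{1/2}\big].
$$
The determinant is affine in each $G_i$. By Jensen's inequality, the expectation is at most $\det\{O^T\operatorname{diag}(a)O\}^{1/2}$. With $D=\operatorname{diag}(1-a_i)^{1/2}$, Hadamard's inequality gives
$$
\det\{O^T\operatorname{diag}(a)O\}=\det(I_n-DOO^TD)\le\prod_i\{1-\ell_i(1-a_i)\}.
$$
Now (A2) yields $\mathrm E\bar t^{\,s}\le\prod_iJ(m_i/\ell_i,\ell_i)^{\ell_i}$, where, with $a=(1+t^2)^{-1}$,
$$
J(\nu,\ell)=\Big(\frac\nu{2\pi}\Big)^{1/2}\int_{\mathbb R}|t|^{\gamma\nu}a^{\nu/2}\{1-\ell(1-a)\}^{1/(2\ell)}\,dt .
$$

*Step 2: the one-dimensional integral.* Let $\mathcal H=-\gamma\log\gamma-(1-\gamma)\log(1-\gamma)$. We claim that
$$
J(\nu,\ell)^2\le\frac8{1+2\delta}\,e^{-\nu\mathcal H}\qquad\text{for }0<\ell\le1,\ \nu\ge4/\ell.\tag{8}
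$$
Put $w_1=\gamma\nu/2$ and $w_2=(1-\gamma)\nu/2$, so that $w_1\ge\frac12$ and $w_2\ge1$. The weight $|t|^{\gamma\nu}a^{\nu/2}$ has total mass $B(w_1+\frac12,w_2-\frac12)$. Under the normalized weight, $a$ has a beta law with mean $\bar a=1-\gamma-1/\nu$.

The duplication formula gives $\Gamma(w+\frac12)=\sqrt{2\pi}(w/e)^we^{\mu(2w)-\mu(w)}$. By (A4), for $w\ge\frac12$,
$$\mu(2w)-\mu(w)\le\frac1{24w}-\frac1{12w+1}\le-\frac1{24w+5}.$$
Using $w_1+w_2=\nu/2$ and $\nu\ge4$, we obtain
$$
\Big(\frac\nu{2\pi}\Big)^{1/2}B(w_1+\tfrac12,w_2-\tfrac12)\le\frac{\sqrt2}{\bar a}\exp\Big(-\frac{\nu\mathcal H}2-\frac2{6\nu+5}-\frac1{6\nu+1}\Big)\le\frac{\sqrt2}{\bar a}\exp\Big(-\frac{\nu\mathcal H}2-\frac3{7\nu}\Big).
$$

Let $\bar\ell=1-\ell$. The function $\{1-\ell(1-a)\}^{1/\ell}$ is convex on $[0,1]$. It equals one at $a=1$, and at $a=0$ it equals $\bar\ell^{1/\ell}\le\bar\ell e^{-\bar\ell}\le\bar\ell/(1+\bar\ell)$. Its mean is therefore at most $(\bar a+\bar\ell)/(1+\bar\ell)$. By the Cauchy–Schwarz inequality,
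$$
e^{\nu\mathcal H}J^2\le\frac{2(\bar a+\bar\ell)}{\bar a^2(1+\bar\ell)}\,e^{-6/(7\nu)}.
$$
The logarithm of the right side has derivative at least $1/\bar a-6/7>0$ with respect to $1/\nu$. We may thus replace $1/\nu$ by $\ell/4$. Put $b=(1+2\delta)/4$ and $z=\bar\ell/(4b)\le\bar\ell$. Then $\bar a=b(1+z)$, and
$$
e^{\nu\mathcal H}J^2\le\frac2b\cdot\frac{1+5z}{(1+z)^2(1+\bar\ell)e^{3(1-\bar\ell)/14}}\le\frac2b\cdot\frac{14(1+5z)}{(1+z)^3(17-3z)}.
$$
The second inequality uses that $(1+w)e^{3(1-w)/14}$ increases on $[0,1]$, and then $e^w\ge1+w$. The last fraction is at most one, because its denominator exceeds its numerator by
$$(3-22z+42z^2)+z^3(8-3z)>0\qquad(0\le z\le1).$$
This proves (8).

*Step 3: conclusion.* For $\delta\le\frac12$,
$$\log2-\mathcal H=\sum_{j\ge1}\frac{\delta^{2j}}{2j(2j-1)}\le0.53\,\delta^2 .$$
Moreover $s\ge M/4\ge5/(4\delta)$. By (8), $\mathrm E\bar t^{\,s}\le e^{-M\mathcal H/2}\{8/(1+2\delta)\}^{k/2}$. Combining this with (6) and $M=2s+4k-3$ gives
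$$
\log\frac{\mathrm E\bar t^{\,s}}{A(1,1+2s)}\le-\frac{k-2}2\log2-\frac k2\log(1+2\delta)+0.53\,\frac{4k-3}2\,\delta+\frac\delta{10}.
$$
If $k\ge3$, use $\log2\ge\log(1+2\delta)\ge1.38\,\delta$. The right side is then at most $(0.685-0.32k)\delta<0$.

If $k=2$, then $n\ge3$, so $M\ge12$ and $\delta\le5/12$. By concavity $\log(1+2\delta)\ge1.45\,\delta$, and the right side is at most $(1.425-1.45)\delta<0$. ∎

### 4.3 A drift function for the kernel $Q$

Let $\mathcal C_s$ be the space of continuous functions on $\mathbb R^q$ that are positively homogeneous of degree $s$. We identify it with the continuous functions on the unit sphere. Letting a scale-invariant kernel act on this space is a standard device for products of random matrices (Kesten, 1973).

**Lemma 4.** *Assume (D). Let $0<2s\le gm-1$ and $\rho>A(1,1+2s)$. Then there is $f\in\mathcal C_s$ with $f(u)\ge\|u\|^s$ and $Qf\le\rho f$.*

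*Proof.* By Lemma 1, $Q$ is a bounded positive operator on $\mathcal C_s$; the required uniform integrability follows by taking a slightly larger exponent there. Let $\kappa$ be its spectral radius. It suffices to show that $\kappa\le A(1,1+2s)$, because $f=\sum_{j\ge0}\rho^{-j}Q^j(\|\cdot\|^s)$ then has the stated properties.

Suppose $\kappa>0$. By (A3), there is a probability measure $\varpi$ on the sphere with $\varpi(Qf)=\kappa\varpi(f)$ for all $f\in\mathcal C_s$. Taking $f=\|Zu\|^s$, for which $Qf=0$, shows that $\varpi$ is carried by $\mathcal N$.

Choose a maximal set $S$ with $\varpi\{u:\operatorname{supp}u=S\}>0$, and let $f_S(u)=\prod_{i\in S}|u_i|^{s/|S|}$. Both $f_S$ and $Qf_S$ vanish unless $\operatorname{supp}u\supseteq S$. By maximality,
$$
\kappa\le\sup\{Qf_S(u)/f_S(u):u\in\mathcal N,\ \operatorname{supp}u=S\}.
$$

Fix such a $u$, let $v\sim Q(u,\cdot)$, and put $t_i=v_i/u_i$ for $i\in S$. Given $G$, the vector $t$ has density proportional to $\exp(-\frac12\sum G_it_i^2)$ on a subspace of dimension $k=\dim\mathcal N_S$. This subspace contains the vector of ones.

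Merge the coordinates that agree identically on the subspace, and add their variables $G_i$. This leaves $n$ groups, of sizes $h_1,\dots,h_n$. Each group is a union of the classes of Section 3.1, so $h_j\ge h$. In the notation of Lemma 3, with $m_j=h_jm$, we have $Qf_S(u)/f_S(u)=\mathrm E\bar t^{\,s}$.

Suppose first that $h=g$ or $k=n$. Then every $h_j\ge g$; when $k=n$, this is because each group is the support of a null vector. The conditional variance of each merged coordinate is at most the reciprocal of its merged chi-square variable. Hölder's inequality gives
$$\mathrm E\bar t^{\,s}\le\max_jR_s(1,m_j)\le R_s(1,1+2s)=A(1,1+2s).$$

Otherwise $k<n$, and all $m_j\ge4$ by (D). Also $k\ge2$, since $k=1$ forces $n=1$. Some non-zero vector of $\mathcal N_S$ vanishes on the first $k-1$ groups, so $gm\le M-4(k-1)$. Hence $2s\le M-4k+3$, and Lemma 3 applies. ∎

In the remaining proofs we write
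$$
s_g=\frac{gm-1}2,\qquad s_u=\frac{n_u-k_0}2,\qquad s_e=\frac{n_e-r}2.
$$

### 4.4 Proof of Theorem 1

Suppose that $PV\le\rho V+L$ with $\rho<1$. Then $\pi(V)<\infty$, and $PV\le(\rho+\epsilon)V$ outside some compact set $K$. Hence $\Pr_\pi(x_0,\dots,x_T\notin K)\le\pi(V)(\rho+\epsilon)^T$. This proves $\rho_{\rm ex}\le\rho_{\rm dr}$. For the other inequality we use Cramér's change of measure.

*Step 1: tilting.* Suppose that iteration $j$ produces a variable $t_j\sim\chi_k/\chi_n$ independent of the past. Put $W_j=t_1\cdots t_j$ and $s=(n-k)/2$. Let $\widetilde\Pr$ have density $W_T^s/A(k,n)^T$ with respect to the law of the first $T$ iterations.

Under $\widetilde\Pr$, the numerator and denominator of $t_j$ both have $k+s$ degrees of freedom. The variables $\log t_j$ are then independent and symmetric, with a common finite variance. By Kolmogorov's inequality, the event
$$E_T=\{\max_{j\le T}|\log W_j|\le T^{2/3}\}$$
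has $\widetilde\Pr(E_T)\to1$. Every event $E\subseteq E_T$ with $\widetilde\Pr(E)\ge\frac12$ satisfies
$$
\Pr(E)\ge\tfrac12A(k,n)^Te^{-sT^{2/3}}.\tag{9}
$$

*Step 2: starting sets.* Fix $w\in\mathcal N$ whose support $I$ has size $g$, and put $\Lambda=\exp(3T^{2/3})$. Let $\mathsf A_T$ consist of the states with $\|\beta\|\le1$, $u\in\Lambda w+[0,1]^q$ and $\eta\in[1,2]^q$. Define $\mathsf B_T$ in the same way, but with $\Lambda^2\eta_i\in[1,2]$ for $i\in I$.

Restrict $\lambda_e$ to $[1,2]$. Restrict $\Lambda^2\lambda_u$ to $[1,2]$ on $\mathsf A_T$, and $\lambda_u$ to $[1,2]$ on $\mathsf B_T$. The exponential factors of the joint posterior density are then bounded below, and its other factors are powers of the variables. Both sets therefore have posterior probability at least $\Lambda^{-C}=e^{-o(T)}$.

*Step 3: the scale.* By (5), $U_u'\ge tU_u$ with $t=\chi_{k_0}/\chi_{n_u}$. For a start in $\mathsf A_T$, on the event $E_T$, the value of $U_u$ stays above $\Lambda e^{-T^{2/3}}/C$ until time $T$. This bound tends to infinity, so (9) gives $\rho_{\rm ex}\ge A(k_0,n_u)$.

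If $s_g>s_u$, then $A(1,gm)\le A(1,1+2s_u)\le A(k_0,n_u)$, and the proof is complete. Assume from now on that $s_g\le s_u$.

*Step 4: the sparsest null vector.* Put $\xi=\langle u',w\rangle_\tau/\|w\|_\tau$. Given $\mathcal F$, this variable is standard normal and is independent of $(\beta',e,v-\xi w/\|w\|_\tau)$. Define
$$
t=\frac{|\xi|}{(\sum_{i\in I}G_i)^{1/2}}\sim\frac{\chi_1}{\chi_{gm}},\qquad \varsigma(u)=\min_{i\in I}\Big|\frac{u_i}{w_i}\Big|,\qquad\Delta(u)=\|Zu\|+\sum_{i\notin I}|u_i|.
$$
By the minimality of $I$, the seminorm $\Delta$ has kernel $\mathbb Rw$. Thus (A1) gives $\|u'-\xi w/\|w\|_\tau\|\le C\Delta(u')$. By (1), $\varsigma(u)^2\|w\|_\tau^2\le\sum_{i\in I}G_i$. Therefore
$$
\varsigma(u')\ge t\,\varsigma(u)-C\Delta(u').\tag{10}
$$

Apply Step 1 to this $t$. In each iteration the tilt changes only the laws of $\xi$ and $(G_i)_{i\in I}$. In particular, $\|v\|_\tau$ becomes a $\chi_{k_0+s_g}$ variable, and $\|G\|$ still has all moments. For $i\notin I$, the coordinate $v_i$ does not involve $\xi$, and its conditional variance is at most $\tilde u_i^2/G_i$. For small $c>0$, (4) and (5) give
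$$
\begin{aligned}
\tilde{\mathrm E}\,U_e'^{\,c}&\le R_c(r,n_e)U_e^c+C,\\
\tilde{\mathrm E}\,U_u'^{\,c}&\le R_c(k_0+s_g,n_u)U_u^c+C(1+U_e^c),\\
\tilde{\mathrm E}\,|u_i'|^c&\le R_c(1,m)|u_i|^c+C(1+U_u^c+U_e^c),\qquad i\notin I.
\end{aligned}
$$
We have $r<n_e$, $k_0+s_g<n_u$ and $1<m$, so the three leading coefficients are below one when $c$ is small. The quantities $U_e$, $U_u$ and $|u_i|$, $i\notin I$, are bounded on $\mathsf B_T$ uniformly in $T$. Together with (4), this triangular system bounds $\tilde{\mathrm E}\Delta(u^{(j)})^c$ uniformly over $j\le T$, over $T$, and over starts in $\mathsf B_T$.

By Markov's inequality, the event $E=E_T\cap\{\max_{j\le T}\Delta(u^{(j)})\le e^{T^{2/3}}\}$ has $\widetilde\Pr(E)\to1$, uniformly over these starts. On $E$, iterating (10) gives, for large $T$ and all $j\le T$,
$$
\varsigma(u^{(j)})\ge W_j\Big(\frac\Lambda2-C\sum_{i=1}^j\frac{\Delta(u^{(i)})}{W_i}\Big)\ge e^{-T^{2/3}}\Big(\frac\Lambda2-CTe^{2T^{2/3}}\Big).
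$$
The right side tends to infinity. By (9), $\rho_{\rm ex}\ge A(1,gm)$. ∎

### 4.5 Proof of Theorem 2

By Theorem 1 it remains to show that $\rho_{\rm dr}\le\rho_0$. Fix $\rho_0<\rho_1<\rho_2<\rho_3$ and let $s=\min(s_g,s_u)$. Then $A(1,1+2s)\le\rho_0$, and $s\le s_u\le s_e$ by (E). Take $f$ from Lemma 4 with $Qf\le\rho_1f$. For $0<2c<\min(s,m)$ and constants $\alpha_1,\alpha_2>0$, let
$$
V=f(u)+\alpha_1U_u^{s_u}+\alpha_2U_e^{s_e}+\sum_i(\eta_i+\eta_i^{-c})+\|\beta\|.
$$
This is a continuous drift function.

We use two elementary facts. First, $U_u$ and $U_e$ are bounded away from zero, so each of their powers is at most a constant times any higher power. Second, uniform continuity on compact sets and homogeneity give, for $\phi\in\mathcal C_s$ and $\epsilon>0$,
$$
|\phi(a+b)-\phi(a)|\le\epsilon\|a\|^s+C\|b\|^s .\tag{11}
$$
The same bound holds for any positive power of a non-negative scalar.

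*The term $f$.* By (11), $f(u')\le(1+\epsilon)f(v)+C\|e\|^s$. Lemma 2 gives $\mathrm E[f(v)\mid\sigma_u]=Qf(\tilde u)$. We have $\|\tilde u-|u|\|\le C\sigma_u$ and $Qf(|u|)=Qf(u)$. Applying (11) to $Qf$ therefore gives $Qf(\tilde u)\le(\rho_1+\epsilon)f(u)+C\sigma_u^s$. With (4), and $\epsilon$ small,
$$
\mathrm Ef(u')\le\rho_2f(u)+C(U_u^{s_u}+U_e^{s_e}).
$$

*The scale terms.* We have $R_{s_u}(k_0,n_u)=A(k_0,n_u)\le\rho_0$. By (E), also $R_{s_e}(r,n_e)=A(r,n_e)\le\rho_0$. Hence (4), (5) and (11) give
$$
\mathrm EU_u'^{\,s_u}\le\rho_2U_u^{s_u}+CU_e^{s_e},\qquad\mathrm EU_e'^{\,s_e}\le\rho_2U_e^{s_e}+C.
$$

*The remaining terms.* The expectations of $\eta_i'$ and $\|\beta'\|$ are bounded. Since $\lambda_u\le\chi^2_{n_u}/(2b_u)$ and $2c<\min(s,m)$,
$$
\mathrm E\sum_i\eta_i'^{-c}\le C(1+\|u\|^{2c})\le(\rho_3-\rho_2)f(u)+C.
$$

*Conclusion.* Choose first $\alpha_1$ and then $\alpha_2$ sufficiently large. The bounds add up to $PV\le\rho_3V+L$. Since $\rho_3>\rho_0$ was arbitrary, $\rho_{\rm dr}\le\rho_0$. ∎

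### 4.6 Proof of Theorem 3

The idea is that a small perturbation of the design can nearly double the spark, while barely changing the probability of an excursion along two directions. By (2),
$$
\frac{A(1,nm)^2}{A(1,(2n-1)m)}\longrightarrow2^{(1-d)/2}>1\qquad(n\to\infty).
$$
Fix $n\ge2$ and $\rho$ with $A(1,(2n-1)m)<\rho<A(1,nm)^2$, and let $q=2n$.

*Step 1: two disjoint null vectors.* Let $\mathcal N_0=\{(z_11_n,z_21_n):z_1,z_2\in\mathbb R\}$, with orthogonal projection $\Pi_0$ and associated kernel $Q_0$. On $\mathcal N_0$, this kernel multiplies $|z_1|$ and $|z_2|$ by independent copies of $t=\chi_1/\chi_{nm}$.

Put $s=(nm-1)/2$. Define $\varphi(z)=|z|^s\cos(L^{-1}\log|z|)$ when $|\log|z||\le\pi L/2$, and $\varphi(z)=0$ otherwise. Under the tilt of Section 4.4, $\log t$ is symmetric. The cosine is non-positive between $\pi/2$ and $3\pi/2$, so for $z\in\operatorname{supp}\varphi$,
$$
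\mathrm E\varphi(zt)\ge A(1,nm)\,\varphi(z)\,\tilde{\mathrm E}\big[\cos(L^{-1}\log t);\ |\log t|\le\pi L\big].
$$
The last factor tends to one as $L\to\infty$, and the left side is positive. For large $L$, the function $\phi_0=\varphi(z_1)\varphi(z_2)$ thus satisfies $Q_0\phi_0>\rho\phi_0$ on its support.

Extend it to $\mathbb R^q$ by $\phi(u)=\phi_0(\Pi_0u)(1-\|u-\Pi_0u\|/\epsilon)_+$. The function $Q_0\phi$ is continuous and does not depend on $\epsilon$. For small $\epsilon$, we therefore have $Q_0\phi>\rho\phi$ on the compact set $K=\operatorname{supp}\phi$, and $K\subset(\mathbb R\setminus\{0\})^q$.

*Step 2: perturbing the design.* If $B$ is a basis matrix of the null space, the conditional covariance in the definition of $Q$ is $B\{B^T\operatorname{diag}(G_i/u_i^2)B\}^{-1}B^T$. This is jointly continuous in $B$ and $u\in K$. Hence $Q\phi>\rho\phi$ on $K$ for every plane $\mathcal N$ close enough to $\mathcal N_0$.

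Choose such a plane for which the rows of $B$ are pairwise linearly independent, and let $Z$ have this null space. A non-zero null vector then has at most one zero entry, so $g=2n-1$. Consequently $\rho_0<\rho$ for large $a_u$.

*Step 3: the Gibbs chain.* Let $\mathsf D_\Lambda=\{x:u/\Lambda\in K,\ U_u\le\Lambda,\ U_e\le\Lambda\}$ and $\Psi(x)=\phi(u/\Lambda)1_{\mathsf D_\Lambda}(x)$. Let $\Lambda,a_u,a_e\to\infty$. By (1) and Lemma 2, each of $\tilde u-|u|$, $e$, $U_u'$ and $U_e'$, divided by $\Lambda$, tends to zero in probability, uniformly over $x\in\mathsf D_\Lambda$. Therefore $P\Psi(x)-Q\phi(u/\Lambda)\to0$ uniformly on $\mathsf D_\Lambda$.

It follows that $P\Psi\ge\rho\Psi$ once $\Lambda$, $a_u$ and $a_e$ exceed a fixed threshold. Since $\Psi$ vanishes outside $\mathsf D_\Lambda$, iteration gives
$$
\Pr{}_\pi(x_0,\dots,x_T\in\mathsf D_\Lambda)\ge\rho^T\pi(\Psi)/\sup\Psi .
$$
Because $Q\phi>0$ on $K$, there is $v\in\mathcal N$ with $\phi(v)>0$. For large $\Lambda$, $\Psi$ is positive near a state with $u=\Lambda v$, $\beta=0$ and small weights, so $\pi(\Psi)>0$. Finally, $\mathsf D_\Lambda$ is disjoint from any given compact set for large $\Lambda$. Thus $\rho_{\rm ex}\ge\rho>\rho_0$. Condition (E) holds if $a_e$ is also large relative to $a_u$. ∎

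### 4.7 Proof of Corollary 1

Let $K_l$ be an increasing exhaustion of $\mathsf X$ by compact sets, and let $J_l$ denote multiplication by the indicator of $K_l^c$.

(i) Under $\pi$, the probability that $x_0,x_j,\dots,x_{nj}$ all avoid $K_l$ is at most $\|J_lP^jJ_l\|^n$. For a compact operator $\mathcal K$ we have $\|J_l\mathcal K\|\to0$. Hence $\rho_0^j\le\rho_{\rm ex}^j\le\|P^j-\mathcal K\|$. This gives all the claims, since $f\mapsto\pi(f)$ has rank one.

(ii) The map $x\mapsto P(x,\cdot)$ is continuous in total variation (de la Cruz and Humeniy, 2026a, proof of Lemma 1). By the Arzelà–Ascoli theorem, $P$ is compact from the bounded functions to $\mathcal B_V$ for every drift function $V$. So (A5) and Theorem 2 show that the infimum is at most $\rho_0$.

Conversely, suppose that $\|P^j-\mathcal K\|<\rho^j$ on $\mathcal B_V$, with $\mathcal K$ compact. Along a subsequence, $\mathcal KJ_lV$ is Cauchy. Hence $P^j(J_lV-J_{l'}V)\le\rho^jV$ for large $l<l'$ in that subsequence. Letting $l'\to\infty$ gives $P^jV\le\rho^jV+\sup_{K_l}V$. The function $\sum_{i<j}\rho^{-i}P^iV$ then satisfies a drift condition with constant $\rho$, so $\rho\ge\rho_0$. ∎

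## 5 Practical implications

The formula can distinguish designs of equal size and rank. Take ten groups with two subgroups each, three observations per subgroup, random effects at both levels, $d=1$ and $a_u=a_e=1$. Then $q=30$, $r=20$ and $g=3$. Conditions (D) and (E) hold, and $\rho_{\rm dr}=A(1,6)\approx0.238$. Moving one subgroup to another group preserves $N$, $q$ and $r$, but it lowers the spark to two. The rate rises to $A(1,4)\approx0.464$.

Long linear dependencies matter little, because $A(1,g(d+1))\le2^{1-g(d+1)/2}$. The crossed design in Section 6.3 of de la Cruz and Humeniy (2026a) has $N=100$, $q=g=10$, $r=9$ and $a_u=a_e=1$. They report minimal values $1.63$, $0.58$ and $0.10$ of the quantity in Remark 1, for $d=0.5$, $1$ and $2$. Theorem 2 gives the exact value
$$\rho_{\rm dr}=A(1,12)\approx0.031$$
in all three cases, and indeed for every $d\ge0.2$.

A small value of $\rho_{\rm dr}$ does not by itself imply fast mixing. By Corollary 1, it implies that on a suitable weighted space the spectrum outside a small disc consists of finitely many eigenvalues. These can depend on the data and can lie close to one.

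## 6 Discussion

Under (D) and (E), the optimal drift rate depends on the design only through its number of columns, its rank and its spark. The rank governs the return of the scale, as it does for normal random effects. The spark governs the contribution of the heavy tails.

Let $d_0$ be the infimum of the values beyond which the formula holds for all designs under (E). Theorems 2 and 3 show that $1\le d_0\le3$. We conjecture that $d_0=1$, but the determinant bounds in Lemma 3 lose too much to reach this value. We have also not determined the rate when (E) fails, in which case the error variance may take part in the slowest excursions.

## Appendix A. Auxiliary results

**(A1)** (Stewart, 1989.) For a fixed subspace of $\mathbb R^q$, the projections onto it that are orthogonal for $\langle\cdot,\cdot\rangle_\tau$ have Euclidean operator norms bounded uniformly over $\tau\in(0,\infty)^q$. We take the idea of using this result for the present sampler from de la Cruz and Humeniy (2026a).

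**(A2)** (Brascamp and Lieb, 1976, in the form of Ball, 1989.) Let the orthogonal projection onto a subspace $F\subseteq\mathbb R^n$ have diagonal entries $\ell_i>0$. For measurable $\phi_i\ge0$,
$$
\int_F\prod_i\phi_i(z_i)\,dz\le\prod_i\Big(\ell_i^{-1/2}\int_{\mathbb R}\phi_i^{1/\ell_i}\Big)^{\ell_i}.
$$

**(A3)** (Krein's theorem; Schaefer, 1971, Appendix, 2.6.) Let $Q$ be a positive operator with spectral radius $\kappa$ on the continuous functions on a compact metric space. Then $\varpi Q=\kappa\varpi$ for some probability measure $\varpi$.

**(A4)** (Stirling's formula with Binet's remainder.) Write $\Gamma(z)=\sqrt{2\pi}\,z^{z-1/2}e^{-z+\mu(z)}$. The function $\mu$ is convex on $(0,\infty)$, and $\frac1{12z}-\frac1{360z^3}<\mu(z)<\frac1{12z}$. In particular, $\mu(z)>1/(12z+1)$ for $z\ge\frac12$.

**(A5)** (Guibourg et al., 2011, Theorem 2.) Suppose that $PV\le\rho V+L$ with $\rho<1$, and that $P$ is compact from the bounded measurable functions to $\mathcal B_V$. Then $r_{\rm ess}(P;\mathcal B_V)\le\rho$.
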